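# MINIMAX ERROR OF MULTI-TASK DECISION NETWORKS WITH UNKNOWN CLUSTERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Each of $S$ networked agents must identify its own state of nature, among finitely many known distributions, within $n$ steps of any change. Observations are independent. All that is known about the clusters is that, on average, at most a fixed fraction $\rho>0$ of an agent's neighbors are in a state different from its own. We determine the minimax network-averaged error probability over all decision schemes, up to a factor that tends to one exponentially in $n$, uniformly over networks. Cooperation cannot improve the minimax error exponent of an isolated agent, only the constant. Exchanging local decisions asymptotically attains the centralized optimum whenever $\log S=o(n)$.

More is proved for binary problems with Chernoff parameter $1/2$ and non-lattice log-likelihood ratio, such as the Gaussian shift in mean. The limiting ratio to the isolated error is the Legendre transform of the ground-state energy of the transverse-field Ising model on the network. For $\rho\le 1/2$ it lies between $\sqrt{2\rho}$ and $2\sqrt{\rho(1-\rho)}$. On every network it is approached with a number of hops that depends only on $\rho$ and on the accuracy.

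***Index Terms***— Adaptive networks, multi-task decisions, minimax error, slow-adaptation regime, Ising model.

## 1. INTRODUCTION

In a multi-task decision network, every agent observes a data stream and must tell which of $H$ known distributions is generating it. Agents with the same state of nature form a cluster. Nobody is told the clusters, and both states and clusters can change at any time. A neighbor's data are useful if that neighbor is *effective*, that is, in the same cluster, and misleading otherwise. How much can the agents gain by cooperating, and how should they do it?

Marano and Sayed [1, 2] formulated this problem and proposed a diffusion scheme in which neighbors combine their statistics when their local decisions agree. They analyzed it as if clustering were error-free and obtained approximate performance bounds. They left open the case of agents with many non-effective neighbors. In multi-task estimation, clustering errors can be neglected because they are exponentially rare [3]. In a decision problem, the errors being counted are exponentially rare too.

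We make no assumption of correct clustering and optimize over all schemes. Our criterion is the worst-case average error $n$ steps after a change, under a fixed bound $\rho$ on the mean fraction of non-effective neighbors. Theorem 1 finds the optimum, up to an exponentially small relative error, for every $H$ and every network. It also gives decentralized schemes that approach the optimum when $\log S=o(n)$. Theorem 2 computes the limit for non-lattice models.

Theorems 3–5 concern non-lattice binary models with Chernoff parameter $1/2$. They describe all asymptotically achievable error profiles by one matrix inequality, remove the dependence of the communication radius on the network, and establish a square-root law. For these models, an agent that improves on isolation among effective neighbors must do worse than isolation among non-effective ones.

Error exponents of single-task adaptive networks are studied in [4, 5], and a learning rule for communities with different states in [6]. Exact asymptotics for the optimal single-task system appear in [7], where decentralization is shown to cause an irreducible loss. We know of no corresponding optimality result for multi-task networks.

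Statistically, ours is a compound decision problem [8] with a graph constraint. Our converse is a weighted form of Assouad's argument [9]. Selecting a test from a noisy context is the idea behind discrete universal denoising [10]. Squared ground states are known as asymptotically least favorable priors for a bounded normal mean [11]. Other borrowed tools are credited where they are used.

## 2. MINIMAX DECISION FORMULATION

A *network* is an undirected graph on $S$ agents with a nonnegative right-stochastic matrix $A=[a_{k\ell}]$. We require $a_{kk}=0$, and $a_{k\ell}=0$ unless $k$ and $\ell$ are linked. The $H\ge2$ states of nature are distinct, strictly positive densities $p_1,\dots,p_H$ with respect to a common measure. Probability mass functions are a special case.

A *configuration* $\theta\in\{1,\dots,H\}^S$ lists the agents' states. It follows an arbitrary deterministic trajectory. At each time, agent $k$ draws an observation from $p_{\theta_k}$, independently of all other observations. Define

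$$D_k(\theta)\triangleq\sum_\ell a_{k\ell}\,\mathbb I(\theta_\ell\ne\theta_k),\qquad D(\theta)\triangleq\frac1S\sum_kD_k(\theta).\tag{1}$$

With uniform weights, $D_k$ is the fraction of non-effective neighbors of agent $k$.

A *scheme* assigns to each agent, at each time, a decision that may be any randomized function of all data collected so far in the network. Centralized schemes and the diffusion scheme of [1] are included.

Fix an adaptation time $n\ge2$. Let $P_k(\theta)$ be the supremum of the error probability of agent $k$ at time $i$, over all $i\ge n$ and all trajectories equal to $\theta$ in the window $i-n+1,\dots,i$. Put $P=S^{-1}\sum_kP_k$. For $\rho>0$, the quantity of interest is

$$P_n^*(\rho)\triangleq\inf_{\text{schemes}}\ \sup_{\pi:\ \mathbb E_\pi D\le\rho}\mathbb E_\pi P,\tag{2}$$

where $\pi$ ranges over laws on configurations. One may read $\pi(\theta)$ as the fraction of time spent in configuration $\theta$, transients excluded. The slow-adaptation regime is $n\to\infty$.

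For $h\ne g$, the function

$$\Lambda_{hg}(s)\triangleq\log\int p_h^{1-s}p_g^{s}\tag{3}$$

is strictly convex on $[0,1]$ and vanishes at both ends. Its minimizer $s_{hg}\in(0,1)$ is the *Chernoff parameter*. Put $C_{hg}=-\Lambda_{hg}(s_{hg})$, $v_{hg}=\Lambda_{hg}''(s_{hg})$ and $C=\min_{h\ne g}C_{hg}$. Pairs attaining $C$ are called *critical*.

We now describe a class of decentralized schemes. The *label* $\mathbf y_\ell$ is the maximum likelihood decision of agent $\ell$ based on the first $\lfloor n/2\rfloor$ observations of the window. By the Chernoff bound, it is wrong with probability at most

$$\kappa\triangleq(H-1)e^{-\lfloor n/2\rfloor C}.\tag{4}$$

We take $n$ large enough that $\kappa<1$. During the rest of the window, labels can be relayed over $R\le n/2$ hops, one hop per step. In an *$R$-hop scheme*, agent $k$ uses the labels of the other agents within $R$ hops to select a randomized test. It applies this test to its own last $n$ observations. Let $P_{n,R}(\rho)$ be (2) with the infimum restricted to $R$-hop schemes.

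The *nominal error* $e_k(\theta)$ is the error probability, under state $\theta_k$, of the test that agent $k$ selects when the other labels equal $\theta_{-k}$. Since agents' data are independent, $P_k(\theta)=\mathbb E_\theta\, e_k(\theta_k,\mathbf y_{-k})$. The event $\mathbf y_k=\theta_k$ is independent of $\mathbf y_{-k}$ and has probability at least $1-\kappa$. This gives the first bound below, and a union bound gives the second:

$$P_k(\theta)\le\frac{\mathbb E_\theta\, e_k(\mathbf y)}{1-\kappa},\qquad \mathbb E_\theta D(\mathbf y)\le D(\theta)+2\kappa.\tag{5}$$

Note that (5) does not require all labels to be correct at once. This is what makes our results uniform in $S$.

## 3. CHARACTERIZATION OF THE OPTIMAL ERROR

Let $\mathcal T\subset[0,1]^H$ be the compact convex set of error-probability vectors of randomized tests on $n$ observations. Write $p_h^{(n)}$ for the product density. The Bayes error with weights $u\in[0,\infty)^H$ is

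$$b_n(u)\triangleq\min_{e\in\mathcal T}u^Te=\int\Big[\sum_hu_hp_h^{(n)}-\max_hu_hp_h^{(n)}\Big].\tag{6}$$

It is concave, homogeneous of degree one and nondecreasing. Its maximum over probability vectors, denoted $\epsilon_n$, is the minimax error of an isolated agent. By Chernoff's theorem, $\epsilon_n=e^{-nC+o(n)}$.

For sets of agents $V=(V_1,\dots,V_S)$ with $k\notin V_k$, let

$$B^V(\pi)\triangleq\frac1S\sum_k\sum_{\xi}b_n\big(\pi(\theta_k=\cdot\,,\ \theta_{V_k}=\xi)\big).\tag{7}$$

This is the Bayes error when agent $k$ is told the true states in $V_k$. Since $b_n$ is superadditive, enlarging $V_k$ cannot increase the $k$-th term. Write $B(\pi)$ when each $V_k$ contains all other agents, and define

$$G_n(\rho)\triangleq\max\{B(\pi):\ \mathbb E_\pi D\le\rho\},\qquad\rho\ge0.\tag{8}$$

The function $G_n$ is concave and nondecreasing, with values in $[0,\epsilon_n]$. For i.i.d. states with law $u$ we have $B=b_n(u)$, so $G_n(1)=\epsilon_n$. Concavity then gives

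$$G_n(\rho)\ge\rho\,\epsilon_n\quad(\rho\le1),\qquad G_n(x\rho)\le xG_n(\rho)\quad(x\ge1).\tag{9}$$

**Lemma 1** *Let $1\le R\le n/2$, and let $V_k$ consist of the other agents within $R$ hops of $k$.*

*(a) Every scheme satisfies $\mathbb E_\pi P\ge B(\pi)$ for all $\pi$.*

*(b) If a function $f$ satisfies $B^V(\pi)\le\mathbb E_\pi f$ for all $\pi$, then some $R$-hop scheme has $P(\theta)\le\mathbb E_\theta f(\mathbf y)/(1-\kappa)$ for all $\theta$.*

*(c) If $B^V(\pi)\le g(\mathbb E_\pi D)$ for all $\pi$, with $g$ concave and nondecreasing on $[0,\infty)$, then $P_{n,R}(\rho)\le g(\rho+2\kappa)/(1-\kappa)$.*

PROOF (a) Fix a window, any trajectory preceding it, and $\theta_{-k}$. All data other than the last $n$ observations of agent $k$ are independent of those observations, and their law does not involve $\theta_k$. They act only as a randomization. Hence, for all $u\ge0$,

$$\sum_hu_hP_k(h,\theta_{-k})\ge b_n(u).\tag{10}$$

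Take $u=\pi(\cdot,\theta_{-k})$ and sum over $\theta_{-k}$ and $k$.

(b) An $R$-hop scheme chooses a point of $\mathcal T$ for each $k$ and each value of $\theta_{V_k}$. By the minimax theorem,

$$\min_{\{e_k\}}\max_\pi\mathbb E_\pi\Big[\frac1S\sum_ke_k-f\Big]=\max_\pi\big[B^V(\pi)-\mathbb E_\pi f\big]\le0.$$

So some choice has $S^{-1}\sum_ke_k\le f$ everywhere. Apply (5).

(c) Let $J\ge0$ be a supergradient of $g$ at $\rho'=\rho+2\kappa$. Apply (b) to $f=g(\rho')+J(D-\rho')$ and use the second bound in (5). ■

**Theorem 1** *Consider any network, any $\rho>0$ and $1\le R\le n/2$. Put $\delta=0$ if $R$ is at least the diameter of the graph, and $\delta=2(1+\log S)/R$ otherwise. Then*

$$G_n(\rho)\le P_n^*(\rho)\le P_{n,R}(\rho)\le\frac{1+(2\kappa+\delta)/\rho}{1-\kappa}\,G_n(\rho).\tag{11}$$

*With a single hop,*

$$P_{n,1}(\rho)\le\frac{2+4\kappa/\rho}{1-\kappa}\,G_n(\rho).\tag{12}$$

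*If $R$ is at least the diameter, one $R$-hop scheme, which does not depend on $\rho$, satisfies for every $\theta$*

$$P(\theta)\le\frac{G_n\big(D(\theta)+2\kappa+S^{-1/2}\big)+2\epsilon_nS^{-1/2}}{1-\kappa}.\tag{13}$$

PROOF The first inequality in (11) follows from Lemma 1(a), and the second holds by definition. For the third, by Lemma 1(c) and (9), it suffices to show that $B^V(\pi)\le G_n(\mathbb E_\pi D+\delta)$. This is immediate if $R$ is at least the diameter.

Otherwise we use the random partition of [12]. Draw $r$ uniformly from $\{0,\dots,\lfloor R/2\rfloor\}$ and order the agents at random. Assign each agent to the first agent within distance $r$ of it. Two agents in the same part are then at most $R$ hops apart.

Fix a link $\{k,\ell\}$, and let $d_j$ be the distance from agent $j$ to this pair. The link can be cut only if the first agent $j$ with $d_j\le r$ has $d_j=r$. For the agent with the $m$-th smallest $d_j$, this has probability at most $2/(Rm)$. Each link is therefore cut with probability at most $\delta$.

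Consequently, some partition has $S^{-1}\sum a_{k\ell}\le\delta$, where the sum runs over separated pairs. Let $\pi'$ be the product of the marginals of $\pi$ on its parts. Then $\mathbb E_{\pi'}D\le\mathbb E_\pi D+\delta$. Moreover, $B(\pi')$ equals (7) for $\pi$ with each agent told the other states in its own part. Thus $B^V(\pi)\le B(\pi')\le G_n(\mathbb E_\pi D+\delta)$, which proves (11).

For $R=1$, revealing only one neighbor gives

$$B^V(\pi)\le\frac1S\sum_{k,\ell}a_{k\ell}\,\mathbb E_\pi\, b_n\big(\pi(\theta_k=\cdot\mid\theta_\ell)\big).\tag{14}$$

I.i.d. states with law $u$ have $\mathbb ED=1-\sum_gu_g^2\le2(1-u_h)$ for every $h$. Hence $b_n(u)\le G_n(2(1-u_h))$. Use this in (14) with $h=\theta_\ell$. Jensen's inequality yields $B^V(\pi)\le G_n(2\mathbb E_\pi D)$, and (12) follows from Lemma 1(c) and (9).

For (13), put $\eta=S^{-1/2}$ and cut the real line into intervals of length $\eta$ with a uniformly random offset. Let $\pi_j$ be the unnormalized restriction of $\pi$ to the configurations with $D$ in the $j$-th interval. By homogeneity,

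$$B(\pi_j)\le\sum_\theta\pi_j(\theta)\,G_n(D(\theta)+\eta).$$

Changing $\theta_k$ moves $D$ by at most $(1+\sum_\ell a_{\ell k})/S$. So the $H$ configurations sharing a given $\theta_{-k}$ are separated with probability at most $(1+\sum_\ell a_{\ell k})/(S\eta)$. The average of this bound over $k$ is $2\eta$. If they are not separated, their term in $B(\pi)$ appears unchanged in one $B(\pi_j)$. The terms of agent $k$ in $B(\pi)$ total at most $\epsilon_n/S$. Averaging over the offset therefore gives

$$B(\pi)\le\mathbb E_\pi G_n(D+\eta)+2\eta\epsilon_n.$$

Lemma 1(b), Jensen's inequality and (5) now give (13). ■

For fixed $\rho$, (11) determines $P_n^*(\rho)$ up to a factor $1+O(e^{-nC/2})$, uniformly over networks. By (9), its exponent is $C$ however large or well connected the network is. A known cluster of $N$ agents would instead reach the exponent $NC$.

Taking $R=\lfloor n/2\rfloor$ shows that decentralization costs nothing asymptotically when $\log S=o(n)$. In the single-task problem of [7], the loss arises because fresh data arrive late. Here old labels suffice.

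A random variable is *non-lattice* if it is not concentrated on any set $a+d\mathbb Z$. Define

$$\varphi(u)\triangleq c\sum_{h<g\ \text{critical}}\frac{u_h^{1-s_{hg}}u_g^{s_{hg}}}{s_{hg}(1-s_{hg})\sqrt{v_{hg}}},\tag{15}$$

with $c$ chosen so that the maximum over probability vectors is one. Let $\Phi^V$, $\Phi$ and $\Gamma$ be defined like $B^V$, $B$ and $G_n$, with $\varphi$ in place of $b_n$.

**Theorem 2** *Suppose that $\log(p_g/p_h)$ is non-lattice for every critical pair. For fixed $\rho>0$, uniformly over networks,*

$$\lim_{n\to\infty}P_n^*(\rho)/\epsilon_n=\Gamma(\rho).\tag{16}$$

*Let $s^*$ be the least value of $\min(s_{hg},1-s_{hg})$ over critical pairs. Then $c_1\rho^{s^*}\le\Gamma(\rho)\le c_2\rho^{s^*}$ for $\rho\le1$, where $c_1,c_2>0$ depend only on the densities.*

PROOF By (11), the limit (16) follows if $b_n/\epsilon_n\to\varphi$ uniformly on probability vectors. This is a standard exact-asymptotics calculation (compare [13] and [7, Th. 2]), which we give under our assumptions.

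Fix a critical pair, drop its subscripts, and let $\mathbf L=\log(p_g^{(n)}/p_h^{(n)})$. Under the density $q_{hg}=e^Cp_h^{1-s}p_g^s$, the summands of $\mathbf L$ have mean zero and variance $v$. The local limit theorem for non-lattice variables [14] states that, for each $\Delta>0$ and uniformly in $x$,

$$\sqrt{2\pi nv}\ \mathbb P_q(x<\mathbf L\le x+\Delta)-\Delta e^{-x^2/(2nv)}\to0.$$

We have $\mathbb P_h(\mathbf L>x)=e^{-nC}\,\mathbb E_q[e^{-s\mathbf L}\,\mathbb I(\mathbf L>x)]$, and similarly under $g$. Splitting into short intervals and using dominated convergence gives

$$\mathbb P_h(\mathbf L>x)\sim\frac{e^{-nC-sx}}{s\sqrt{2\pi nv}},\qquad \mathbb P_g(\mathbf L\le x)\sim\frac{e^{-nC+(1-s)x}}{(1-s)\sqrt{2\pi nv}}.\tag{17}$$

By monotonicity, (17) is uniform for bounded $x$. Take $x=\log(u_h/u_g)$. Then $\sqrt{2\pi n}\,e^{nC}\int\min(u_hp_h^{(n)},u_gp_g^{(n)})$ tends to the corresponding summand of (15). This is trivially true as well if $u_hu_g=0$. Non-critical pairs contribute zero in this limit.

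The integrand in (6) is at most the sum of the pairwise minima of the numbers $u_hp_h^{(n)}$. It is at least that sum minus the sum of the triple minima. A triple containing a non-critical pair is negligible.

If all three pairs of a triple are critical, their densities $q_{hg}$ cannot all coincide. Indeed, modulo constants, $\log q_{hg}$ is interior to the segment from $\log p_h$ to $\log p_g$. The three segments joining three distinct points have no common interior point. So two of these densities, $q$ and $q'$, differ. For $u\in[0,1]^H$ the triple term is then at most $e^{-nC}(\int\sqrt{qq'})^n$, which is negligible.

Thus $\sqrt{2\pi n}\,e^{nC}b_n\to\varphi/c$ pointwise on $[0,1]^H$. The convergence is uniform, because the functions are coordinatewise monotone and the limit is continuous. Dividing by the maxima proves (16).

For the lower bound on $\Gamma$, take a pair with $s_{hg}=s^*$ and i.i.d. states with $u_g=\rho/2$ and $u_h=1-\rho/2$. For the upper bound, note that $\varphi(u)\le c_2(1-u_h)^{s^*}$ for every $h$ and every probability vector $u$. Apply (14) with $\varphi$ in place of $b_n$, followed by Jensen's inequality. ■

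## 4. SPECTRAL CHARACTERIZATION AND LOCAL SCHEMES

Call the model *balanced* if $H=2$, $s_{12}=1/2$ and $\log(p_2/p_1)$ is non-lattice. Two Gaussians with equal variances are an example. We now name the states $\pm1$, and write $\theta^k$ for $\theta$ with entry $k$ reversed. On functions of $\theta$, define the symmetric operator $(X_k\psi)(\theta)=\psi(\theta^k)$.

For a balanced model $\varphi(u)=2\sqrt{u_+u_-}$, so that

$$\Phi(\pi)=\frac1S\,\psi^T\Big(\sum_kX_k\Big)\psi,\qquad\psi=\sqrt\pi.\tag{18}$$

By (17), the Bayes test with weights $u_+,u_-$ has, under state $\sigma$, error probability

$$(1+o(1))\,\epsilon_n\sqrt{u_{-\sigma}/u_\sigma},\tag{19}$$

uniformly for bounded $|\log(u_+/u_-)|$. For $J\ge0$, let

$$\lambda(J)\triangleq\frac1S\,\lambda_{\max}\Big(\sum_kX_k-JS\,\mathrm{diag}\,D\Big).\tag{20}$$

Up to sign and an additive constant, this is the ground-state energy per site of the ferromagnetic transverse-field Ising model on the network.

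**Theorem 3** *Suppose the model is balanced.*

*(a) Fix a connected network and a real function $f$. There are schemes with $\limsup_nP(\theta)/\epsilon_n\le f(\theta)$ for all $\theta$ if and only if*

$$\mathrm{diag}\,f-\frac1S\sum_kX_k\succeq0.\tag{21}$$

*(b) For every network and every $\rho>0$,*

$$\Gamma(\rho)=\min_{0\le J\le1/\rho}\,[\lambda(J)+J\rho].\tag{22}$$

PROOF (a) If such schemes exist, Lemma 1(a) and (18) show that the quadratic form in (21) is nonnegative on nonnegative vectors. Replacing a vector by its absolute value cannot increase this form, so (21) holds.

Conversely, assume (21). By the Perron–Frobenius theorem, $S^{-1}\sum_kX_k-\mathrm{diag}\,f$ has a strictly positive top eigenvector $\psi$, and its eigenvalue is nonpositive. Thus $S^{-1}\sum_k\psi(\theta^k)/\psi(\theta)\le f(\theta)$. Let agent $k$ use the Bayes test with weights $u_\pm=\psi(\pm1,\mathbf y_{-k})^2$. The claim follows from (19) and (5).

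(b) By (18), $\lambda(J)=\max_\pi[\Phi(\pi)-J\,\mathbb E_\pi D]$. Hence $\Gamma(\rho)\le\lambda(J)+J\rho$ for all $J\ge0$, with equality when $J$ is a supergradient of the concave function $\Gamma$ at $\rho$. A point mass on a constant configuration shows that $\lambda(J)\ge0$. Since $\Gamma\le1$, this $J$ is at most $1/\rho$. ■

So an asymptotically optimal agent keeps its own likelihood ratio and only shifts its threshold. The shift is read from the ground state, which depends on the whole network. Theorem 1 localizes the scheme by cutting the graph into pieces. On a bounded-degree expander, that method needs a radius of order $\log S$. The next result removes all dependence on the network.

**Theorem 4** *Suppose the model is balanced. For every $\rho>0$ and $R\ge1$,*

$$\limsup_{n\to\infty}\ \sup_{\text{networks}}\Big[\frac{P_{n,R}(\rho)}{\epsilon_n}-\Gamma(\rho)\Big]\le128\,(1+1/\rho)^3R^{-1/5}.\tag{23}$$

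*The supremum is over all sizes, degrees and weights.*

The proof uses three classical inequalities. They concern finitely many spins $\sigma_x=\pm1$ with law proportional to $\exp(\sum K_{xy}\sigma_x\sigma_y+\sum\eta_x\sigma_x)$, with couplings $K_{xy}\ge0$ and fields $\eta_x$.

- **FKG** [15]. Raising fields, or fixing spins at $+1$, cannot decrease the mean of an increasing function.
- **Griffiths–Ginibre** [16]. If $K'\ge K$ and $\eta'\ge|\eta|$, the mean of a product of spins under $(K',\eta')$ is at least the absolute value of its mean under $(K,\eta)$.
- **GHS** [17]. For $\eta\ge0$, all second derivatives of $\mathbb E\sigma_x$ with respect to the fields are nonpositive.

PROOF Let $J$ attain the minimum in (22). If $J=0$, then $\Gamma(\rho)=1$ and isolated agents suffice. Assume $J>0$, and put $T=R^{1/5}$ and $\tau=JR^{-1/2}$.

Let $w_{k\ell}=(a_{k\ell}+a_{\ell k})/2$ and $w_k=\sum_\ell w_{k\ell}$, so that $\sum_kw_k=S$. Define

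$$Q(\theta)=J\sum_{k<\ell}w_{k\ell}\theta_k\theta_\ell=JS\big(\tfrac12-D(\theta)\big),\qquad U(\theta)=Q(\theta)+\tau\sum_kw_k\theta_k.$$

Call $k$ *light* if $w_k\le T$, and *heavy* otherwise. At most $S/T$ agents are heavy.

*Step 1: the scheme.* Given a set of agents $W$, a configuration $\theta$ and $t\in[0,T]$, define auxiliary paths $\omega_j(s)$, $0\le s\le t$, with the following reference law. For $j\notin W$, the path is constantly $+1$. For $j\in W$, it starts at $\theta_j$. It stays constant if $j$ is heavy, and changes sign at the points of an independent unit-rate Poisson process if $j$ is light. Put

$$\psi_W(t,\theta)=\mathbb E_{\rm ref}\exp\int_0^tU(\omega(s))\,ds,$$

and let $\mathbb E_W^\theta$ denote expectation under the reference law tilted by this exponential. Let $W_{k,r}$ be the ball of radius $r$ around $k$, and write $\mathbb E_{k,r}^\theta$ when $W=W_{k,r}$.

This is the usual path representation of the transverse-field model. Sampled on a time grid, each random reference path is an Ising chain with positive couplings. Replacing the integral by a Riemann sum therefore gives a finite model of the kind above, in which initial values and constant paths act as fields. By bounded convergence, the three inequalities pass to the limit for bounded functionals that are continuous in the paths (in $L^1$) and their endpoints. We apply them only to such functionals. In particular, FKG gives

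$$\mathbb E_W^\theta F\ge\mathbb E_{W'}^\theta F\qquad\text{for $W\subseteq W'$ and increasing $F$.}\tag{24}$$

Agent $k$ draws $r$ uniformly from $\{1,\dots,R\}$ and $t$ uniformly from $[0,T]$. A light agent uses the Bayes test with weights $u_\pm=\psi_{W_{k,r}}(t,(\pm1,\mathbf y_{-k}))^2$. A heavy agent uses equal weights. This is an $R$-hop scheme. Set

$$c_k=\psi_{W_{k,r}}(t,\theta^k)\big/\psi_{W_{k,r}}(t,\theta)\quad\text{for light }k,\qquad c_k=1\quad\text{for heavy }k.$$

The field acting on a light path, $J\sum_\ell w_{k\ell}\omega_\ell+\tau w_k$, is at most $2JT$ in absolute value. Reversing the whole path of $k$ shows that $|\log c_k|\le4JT^2$. By (19), $e_k(\theta)/\epsilon_n$ equals the average of $c_k$ over $(r,t)$, up to a factor $1+o(1)$ that is uniform over networks.

In view of (5) and $J\le1/\rho$, it remains to prove that, for every $\theta$,

$$\operatorname*{avg}_{r,t}\ \frac1S\sum_kc_k\le\lambda(J)+JD(\theta)+128(1+J)^3R^{-1/5}.\tag{25}$$

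*Step 2: an energy identity.* We claim that

$$c_k=1+\mathbb E_{k,r}^\theta\int_0^t\Big(J\sum_\ell w_{k\ell}\omega_\ell+\tau w_k\Big)d\omega_k,\tag{26}$$

where the integral is a sum over the jumps of $\omega_k$. For heavy $k$ this is trivial.

For light $k$, let $M=\sum_jX_j+\mathrm{diag}\,U$ act on configurations of the light agents $j\in W_{k,r}$, with the other entries held at their constant values. By the Feynman–Kac formula, $\psi_{W_{k,r}}(t,\cdot)$ is proportional to $e^{tM}\mathbf 1$. The function

$$s\mapsto\big(e^{sM}X_ke^{(t-s)M}\mathbf 1\big)(\theta)\Big/\big(e^{tM}\mathbf 1\big)(\theta)$$

equals $c_k$ at $s=0$ and $1$ at $s=t$. The $X_j$ commute with each other, so its derivative is

$$\sum_\sigma\big[U(\sigma)-U(\sigma^k)\big]\,\frac{e^{sM}(\theta,\sigma)\,\big(e^{(t-s)M}\mathbf 1\big)(\sigma^k)}{\big(e^{tM}\mathbf 1\big)(\theta)}.$$

The fraction is the expected number of jumps $\sigma\to\sigma^k$ per unit time at time $s$, under the tilted law. Hence $c_k-1$ is the expected total change of $U$ at the jumps of $\omega_k$. This is (26).

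Now sum (26) over $k$. For a link $k<\ell$, put

$$I=\int_0^t\omega_k\,d\omega_\ell,\qquad\Delta_{k\ell}(r)=\big|\mathbb E_{\ell,r}^\theta I-\mathbb E_{k,r}^\theta I\big|.$$

Almost surely no two paths jump together, so $I+\int_0^t\omega_\ell\,d\omega_k=\omega_k(t)\omega_\ell(t)-\theta_k\theta_\ell$. Therefore

$$\sum_kc_k\le S-Q(\theta)+2\tau S+J\sum_{k<\ell}w_{k\ell}\Big(\mathbb E_{k,r}^\theta[\omega_k(t)\omega_\ell(t)]+\Delta_{k\ell}(r)\Big).\tag{27}$$

*Step 3: neighboring balls nearly agree.* We show that

$$\sum_{r=1}^R\Delta_{k\ell}(r)\le256\,J(1+J)\,T^4.\tag{28}$$

If $\ell$ is heavy then $I=0$, so assume $\ell$ is light. Condition on all paths other than those of $k$ and $\ell$. They act on each light $j\in\{k,\ell\}$ through the field

$$g_j(s)=J\sum_{m\notin\{k,\ell\}}w_{jm}\omega_m(s)+\tau w_j.$$

The conditional mean of $I$ is a function $F$ of these fields. It is the same function for every $W$ containing $k$ and $\ell$.

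Let $N$ be the number of jumps of $\omega_\ell$, and consider any convex combination of possible fields. Given also $\omega_k$, the law of $\omega_\ell$ has density at most $e^{4JT^2}$ with respect to its reference law. Thus $\mathbb Ee^N\le e^{4JT^2+(e-1)T}$, and Jensen's inequality gives $\mathbb EN\le4(1+J)T^2$. Since $|I|\le2N$,

$$|\mathrm{Cov}(I,\omega_j(s))|\le2\,\mathbb E|I|\le K_0\triangleq16(1+J)T^2.$$

This covariance is the derivative of $F$ with respect to $g_j(s)$. So $F$ is $K_0$-Lipschitz in the norm $\sum_j\|g_j\|_{L^1}$.

Let $Y=\sum_j\int_0^tg_j\,ds$, summed over light $j\in\{k,\ell\}$. The Lipschitz bound shows that $K_0Y+F$ and $K_0Y-F$ are both increasing functions of the other paths. The values of $Y$ lie in an interval of length $4JT^2$. Put $Y_r=\mathbb E_{k,r}^\theta Y$ for $r\ge0$.

Let $W$ be either $W_{k,r}$ or $W_{\ell,r}$. Then $W$ contains $k$ and $\ell$, and $W_{k,r-1}\subseteq W\subseteq W_{k,r+1}$. Applying (24) to $K_0Y\pm F$ and then to $Y$ gives

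$$\big|\mathbb E_W^\theta I-\mathbb E_{k,r+1}^\theta I\big|\le K_0\big(\mathbb E_W^\theta Y-Y_{r+1}\big)\le K_0(Y_{r-1}-Y_{r+1}).$$

Hence $\Delta_{k\ell}(r)\le2K_0(Y_{r-1}-Y_{r+1})$. The sum over $r$ telescopes to at most $16K_0JT^2$, which is (28).

*Step 4: from balls to the whole network.* Write $+$ for the all-plus configuration, and $\mathbb E^+_{\rm all}$ when $W$ contains all agents. Put $\Xi=\omega_k(t)+\omega_\ell(t)$. The function $\Xi-\omega_k(t)\omega_\ell(t)$ is increasing. Using Griffiths–Ginibre first and then (24),

$$\mathbb E_{k,r}^\theta[\omega_k(t)\omega_\ell(t)]\le\mathbb E_{k,r}^+[\omega_k(t)\omega_\ell(t)]\le\mathbb E^+_{\rm all}[\omega_k(t)\omega_\ell(t)]+\mathbb E_{k,r}^+\Xi-\mathbb E^+_{\rm all}\Xi.\tag{29}$$

To bound the last difference we adapt the use of a small field and GHS in [18]. Take the model on $W_{k,r}$ started from $+$. Delete its couplings to the outside. For agents $j$ at distance exactly $r$ from $k$, replace the field $\tau w_j$ by $xw_j$, with $x\ge0$. Let $\zeta_r(x)$ be the resulting mean of $\Xi$, and put $z_r=\zeta_r(\tau)$ and $z_0=0$.

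Griffiths–Ginibre gives

$$\zeta_r(0)\ge z_{r-1},\qquad z_r\le\mathbb E^+_{\rm all}\Xi,\qquad\mathbb E_{k,r}^+\Xi\le\zeta_r(\tau+J).$$

By GHS, $\zeta_r$ is concave. Therefore

$$\mathbb E_{k,r}^+\Xi-\mathbb E^+_{\rm all}\Xi\le\zeta_r(\tau+J)-\zeta_r(\tau)\le\frac J\tau(z_r-z_{r-1}).$$

Since $z_R\le2$, the average over $r$ is at most $2J/(\tau R)=2R^{-1/2}$.

Insert this, (28) and (29) in (27), and use $\sum_{k<\ell}w_{k\ell}=S/2$. We obtain

$$\operatorname*{avg}_r\frac1S\sum_kc_k\le1+\frac{\mathbb E^+_{\rm all}Q(\omega(t))-Q(\theta)}S+3\tau+128J^2(1+J)R^{-1/5}.\tag{30}$$

*Step 5: averaging over $t$.* Spin means are nonnegative under $\mathbb E^+_{\rm all}$, so

$$\mathbb E^+_{\rm all}Q(\omega(t))\le\mathbb E^+_{\rm all}U(\omega(t))=\partial_t\log\psi_{\rm all}(t,+).$$

The average of the right side over $t$ is $T^{-1}\log\psi_{\rm all}(T,+)$.

Let $S_0\ge S-S/T$ be the number of light agents, and let $M=\sum_{j\ \rm light}X_j+\mathrm{diag}\,U$ act on all configurations. Then

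$$\psi_{\rm all}(T,+)=e^{-TS_0}\big(e^{TM}\mathbf 1\big)(+)\le e^{-TS_0}\,2^{S/2}\,e^{T\lambda_{\max}(M)}.$$

The matrix $M$ has a nonnegative top eigenvector, so adding the missing $X_j$ cannot lower its top eigenvalue. Hence $\lambda_{\max}(M)\le S\lambda(J)+JS/2+\tau S$.

Since $J/2-Q(\theta)/S=JD(\theta)$, (30) shows that the left side of (25) is at most

$$\lambda(J)+JD(\theta)+\frac3{2T}+4\tau+128J^2(1+J)R^{-1/5}.$$

With $T=R^{1/5}$ and $\tau=JR^{-1/2}$, this implies (25). ■

## 5. PERFORMANCE ASSESSMENT

Although (22) involves a matrix of order $2^S$, its value depends little on the topology.

**Theorem 5** *Suppose the model is balanced and $0<\rho\le1/2$. On every network,*

$$\sqrt{2\rho}\le\Gamma(\rho)\le\limsup_n\frac{P_{n,1}(\rho)}{\epsilon_n}\le2\sqrt{\rho(1-\rho)}.\tag{31}$$

*If $A$ is doubly stochastic and $\alpha=S^{-1}\sum_{k,\ell}a_{k\ell}^2$, then also*

$$\Gamma(\rho)\le\limsup_n\frac{P_{n,2}(\rho)}{\epsilon_n}\le\sqrt{2\rho+\alpha}.\tag{32}$$

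PROOF Take i.i.d. states with $2u_+u_-=\rho$. Then $\mathbb ED=\rho$ and $\Phi=\sqrt{2\rho}$, which gives the lower bound. The comparisons of $\Gamma$ with $P_{n,R}$ follow from (16).

For one hop, fix $\gamma\in(0,1]$. Agent $k$ picks a neighbor $\ell$ with probability $a_{k\ell}$. It gives weight $1$ to the state $\mathbf y_\ell$ and weight $\gamma^2$ to the other state. By (19),

$$P_k(\theta)/\epsilon_n\to\gamma\,(1-D_k(\theta))+D_k(\theta)/\gamma.\tag{33}$$

The choice $\gamma^2=\rho/(1-\rho)$ proves (31).

For two hops, let $V_k$ consist of the other agents within two hops of $k$. Write $\Phi^V(\pi)=S^{-1}\sum_k\beta_k$ as in (7). Fix $k$, and let $\mathcal N_k$ consist of $k$ and its neighbors. Let $\psi$ be the square root of the marginal of $\pi$ on $\mathcal N_k$, and write $\langle O\rangle=\psi^TO\psi$. For $j\in\mathcal N_k$ we have $\mathcal N_k\setminus\{j\}\subseteq V_j$, and hence $\langle X_j\rangle\ge\beta_j\ge0$.

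We use two standard spin inequalities. Let $Z_j=\mathrm{diag}\,\theta_j$ and $Y_j=\mathrm iX_jZ_j$, which is Hermitian. The matrix $X_jX_\ell+Y_jY_\ell+Z_jZ_\ell$ equals $3I$ if $j=\ell$. Otherwise it is twice the swap of coordinates $j$ and $\ell$ minus $I$, and so is at most $I$. Put $\bar X=\sum_\ell a_{k\ell}X_\ell$, define $\bar Y$ and $\bar Z$ likewise, and let $\alpha_k=\sum_\ell a_{k\ell}^2$. Since $\bar Y^2\succeq0$,

$$\bar X^2+\bar Z^2\preceq(1+2\alpha_k)I.$$

Next, $O=Z_k\bar Z$ anticommutes with $X_k$, so $\langle X_kO\rangle=0$. Thus $\langle O\rangle=(\psi-\langle X_k\rangle X_k\psi)^TO\psi$. The Cauchy–Schwarz inequality gives $\langle O\rangle^2\le(1-\langle X_k\rangle^2)\langle\bar Z^2\rangle$.

Now $\langle O\rangle=1-2\mathbb E_\pi D_k$ and $\langle\bar X^2\rangle\ge\langle\bar X\rangle^2$. The arithmetic–geometric mean inequality yields

$$1-2\mathbb E_\pi D_k\le1+\alpha_k-\tfrac12\beta_k^2-\tfrac12\Big(\sum_\ell a_{k\ell}\beta_\ell\Big)^2.$$

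Average over $k$. The columns of $A$ sum to one, so Jensen's inequality gives $\Phi^V(\pi)^2\le2\mathbb E_\pi D+\alpha$. Lemma 1(c) and the uniform convergence $b_n/\epsilon_n\to\varphi$ give (32). ■

The remarks below all concern balanced models.

*The square-root law.* On $d$-regular networks with uniform weights, $\alpha=1/d$. So $\Gamma(\rho)\to\sqrt{2\rho}$ as $d\to\infty$, and two hops attain this limit. If two percent of neighbors are non-effective, the limiting optimal error on any network is between $0.20$ and $0.28$ times the isolated error. The lower bound does not rely on tiny clusters: on a large complete graph, the i.i.d. states used in its proof typically form two large clusters.

*Rings.* For a ring with uniform weights, Pfeuty's ground-state energy [19] gives

$$\lim_{S\to\infty}\lambda(2K)=\frac1\pi\int_0^\pi\sqrt{1+K^2-2K\cos x}\,dx-K.$$

Since $\lambda$ is $1$-Lipschitz, (22) implies

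$$\lim_{S\to\infty}\Gamma(\rho)=\min_{K\ge0}\Big[\frac1\pi\int_0^\pi\sqrt{1+K^2-2K\cos x}\,dx-K(1-2\rho)\Big].$$

*Agents with many non-effective neighbors.* It is observed in [1] that such agents may do worse under diffusion than in isolation. No scheme that gains elsewhere can avoid this. Inequality (10) gives $P_k(\theta)+\gamma^2P_k(\theta^k)\ge(2\gamma-o(1))\epsilon_n$. Hence, for any schemes and any $\gamma>0$,

$$\limsup_n\frac{P_k(\theta)}{\epsilon_n}\le\gamma\quad\Longrightarrow\quad\liminf_n\frac{P_k(\theta^k)}{\epsilon_n}\ge\frac1\gamma.\tag{34}$$

Passing from $\theta$ to $\theta^k$ exchanges the effective and non-effective neighbors of $k$. An agent that divides its error by five when all neighbors are effective must multiply it by at least five when none is. The one-hop scheme meets this bound with equality at both extremes, and (33) gives its limiting error for every agent and configuration.

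## 6. CONCLUSION

We determined the asymptotic minimax error of multi-task decision networks with unknown clusters, under a fixed adaptation time and a fixed bound on the mean fraction of non-effective neighbors. Cooperation is worth a constant factor, and threshold shifts driven by other agents' local decisions obtain all of it. For balanced binary models, this factor comes from an Ising ground state and is approached within a radius that does not depend on the network.

Our converse applies to the diffusion scheme of [1] at a deadline of $n$ steps, but we have not computed that scheme's own steady-state error. The optimal tests may be expensive to design, and the constant in (23) is crude. Whether a network-independent radius suffices for unbalanced models, or for $H>2$, is not settled here.
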